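# Learning Shallow ReLU Networks by Gradient Descent: Polynomial Time from Teacher-Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient descent learns one-hidden layer ReLU networks in polynomial time from a training distribution chosen without knowledge of the teacher. The teacher may have biases, output weights of both signs, and more neurons than input dimensions, provided its neurons are inverse-polynomially far from being zero or parallel. For Gaussian inputs, this class is known to be hard for correlational statistical queries. The student is the usual network of neural tangent kernel theory, with two extra inputs that are zero at test time, and its hidden layer is trained at a constant step size without regularisation. We show that almost all its neurons barely move, while one small bundle of neurons converges to each teacher neuron. The error is small uniformly over bounded test inputs.

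## 1 Introduction

A long-standing puzzle in machine learning is that gradient descent trains neural networks successfully although even shallow networks are hard to learn in the worst case. Most explanations restrict the function to be learnt. Another possibility is that training succeeds because the inputs are well chosen.

**Hardness for natural inputs.** Suppose the labels come from a one-hidden layer ReLU network with $K$ neurons and the inputs are Gaussian in dimension $d$. Algorithms based on correlational statistical queries, which include gradient descent on the square loss with inexact gradients, then need superpolynomial resources (Goel et al., 2020; Diakonikolas et al., 2020). The algorithm of Diakonikolas and Kane (2024) takes time $(dK/\varepsilon)^{O(K)}$. Polynomial guarantees for gradient methods rely on structure such as orthogonal teacher neurons (Li et al., 2020).

**Positive distribution shift.** Medvedev et al. (2026) asked which hard classes become tractable when the training distribution may differ from the test distribution. In particular, they left open whether standard gradient descent on a standard network can learn neural networks in this way, even if the training distribution depends on the teacher.

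Such a distribution can encode the teacher, so they also formulated a stricter model in which it is drawn independently of the teacher. In that model they proved that layerwise training learns parities and juntas.

**Our contributions.** We give a positive answer, in the stricter model, for regression with non-degenerate one-hidden layer ReLU teachers. We allow the student two extra input coordinates, on which the labels do not depend and which are zero at test time.

- We construct a finitely supported training distribution that is **independent of the teacher**. Its only random ingredient is a plane.
- We prove that gradient descent on it recovers the teacher with **polynomial width, sample size and number of steps**, for any $K$ and any signs. The guarantee is **uniform over test inputs** (Theorem 5), and it tolerates label noise (Corollary 6).
- We show that, in a first phase, the bulk of the network **absorbs the linear pieces** of the teacher by tiny movements. This splits the training into almost independent problems with at most one teacher neuron each.
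- We show that, in each of those problems, the neurons of the wrong sign are **expelled**, and the others form a **bundle that does not separate** and converges to the teacher neuron.

The degrees of our polynomials are large, and we have not tried to reduce them. The appendix contains a further discussion of related work and all proofs.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. An affine function $z\mapsto y^\top z+b$ on $\mathbb R^d$ is identified with $(y,b)\in\mathbb R^{d+1}$. We call $y$ its *slope* and $b$ its *offset*, and put $\hat z=(z,1)$.

**Teacher network.** Inputs are vectors $z\in\mathbb R^d$, $d\ge2$, whose last coordinate is $1$, so biases are included. The teacher is
$$f(z)=v_{\rm lin}^\top z+\sum_{k=1}^K s_k\,\sigma(v_k^\top z),\qquad s_k\in\{\pm1\}.$$
The same formula defines $f$ on all of $\mathbb R^d$. Let $v_0=(0,\dots,0,1)$.

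**Student network.** The student receives $x=(z,\tau)$, where $\tau\in\mathbb R^2$ is called the *tag*, and outputs
$$h_W(x)=\sum_{j=1}^{2m}a_j\,\sigma(w_j^\top x),\qquad w_j=(y_j,u_j)\in\mathbb R^d\times\mathbb R^2 .$$

**Symmetric initialisation.** For $j\in[m]$, neurons $j$ and $m+j$ are *twins*. They have fixed output weights $a_j=1$ and $a_{m+j}=-1$, and they start from $w_j^0=w_{m+j}^0\sim\mathcal N(0,\alpha^2I)$, independently over $j$, where $\alpha=m^{-1/2}$. Up to rescaling, this is the model of Du et al. (2019) with the symmetrisation of Chizat et al. (2019).

**Gradient descent.** For an input distribution $\mathcal D$, let $L_{\mathcal D}(W)=\frac12\mathbb E\,(f(z)-h_W(z,\tau))^2$. We consider
$$W^{(i+1)}=W^{(i)}-\eta\,\bigl(\nabla L_{\mathcal D}(W^{(i)})+\xi^{(i)}\bigr),$$
with any convention $\sigma'(0)\in[0,1]$. The errors $\xi^{(i)}$ may be adversarial, subject to $\|\xi^{(i)}\|\le m^{-12}$ whenever $\|W^{(i)}\|\le m$.

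## 3 Assumptions and training distribution

Fix $\Delta,\varepsilon,\delta\in(0,1]$.

**Assumption 1.** We have $\|v_{\rm lin}\|\le K$, $\ \Delta\le\|v_k\|\le1$ for all $k\in[K]$, and $\sin\ang(v_k,v_l)\ge\Delta$ for all $0\le k<l\le K$.

The hard instances of Diakonikolas et al. (2020), whose neurons are equally spaced in a hidden plane, satisfy this after rescaling, with $\Delta$ of order $1/K$.

**Assumption 2.** With $B=\lceil1000\,dK/(\Delta\varepsilon\delta)\rceil$, we have $m\ge B^{C}$ for a sufficiently large absolute constant $C$, and $\eta=m^{-12}$.

The notation $\tilde O$ hides factors $(B\ln m)^{O(1)}$ whose exponents do not depend on $C$. Set
$$M=B^5,\qquad \ell=\tan\frac\pi M,\qquad \zeta=B^{-13},\qquad \kappa=\frac\zeta8,\qquad \rho=\frac{\kappa\zeta}{40},$$
$$R=\frac{m\ell}{\pi B},\qquad S=R^2,\qquad T=\frac{2\ln B}{B}.$$

**Clusters.** Draw a uniformly random orthonormal pair in $\mathbb R^d$. In its plane, consider the $2M$ unit vectors whose angles are multiples of $\pi/M$. Let $p_1,\dots,p_M$ be those with positive last coordinate, in anticlockwise order.

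Let $e_c$ be $p_c$ rotated anticlockwise by a right angle, and let $\mathcal E_c$ be an orthonormal basis of $e_c^\perp\subset\mathbb R^d$. Put $z_c=p_c+\ell e_c$, which for $c<M$ is a positive multiple of $p_{c+1}$. Let $\tau_c\in\mathbb R^2$ have length $R$ and angle $\pi(c-1)/(M-1)$, so that $\tau_M=-\tau_1$.

*Cluster* $c$ consists of the following points, all carrying the tag $\tau_c$, where $e'$ ranges over $\mathcal E_c$. Cluster $M$ has no probes.

| kind | points $z$ | weight $\omega_z$ |
|---|---|---|
| anchors | $p_c$, $\ q_c=p_c+\kappa e_c$, $\ p_c+\rho e'$ | $S$ |
| probes | $z_c\pm\kappa e_c$ | $1/(2\kappa^2)$ |
| probes | $z_c\pm\rho e'$ | $1/(2\rho^2)$ |

The distribution $\mathcal D$ gives the input $(z,\tau_c)/v_0^\top z$ probability $\omega_z(v_0^\top z)^2/Z$, where $Z$ normalises. A draw in which some $v_0^\top z\le0$ counts as a failure. By homogeneity, $L_{\mathcal D}=L/Z$, where
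$$L(W)=\tfrac12\sum_c\sum_z\omega_z\bigl(f(z)-h_W(z,\tau_c)\bigr)^2 .$$
Sums over $z$ range over the cluster in question.

**Local neurons.** The segments from $p_c$ to $z_c$ meet each teacher hyperplane once. Because the tags are long, they meet very few student hyperplanes.

For $c<M$, let $J_c$ be the set of neurons whose initial preactivations at $(p_c,\tau_c)$ and $(z_c,\tau_c)$ have opposite signs, and let $J_M=\emptyset$. We call these neurons *local* to $c$. For every $j$ and $c$, let $\chi_{jc}$ be the indicator of $w_j^{0\top}(p_c,\tau_c)>0$.

**Proposition 1.** *With probability at least $1-\delta$, all of the following hold.*

1. *$|v_k^\top p_c|\ge\zeta$ for all $k\ge0$ and all $c$. For each $k\in[K]$, exactly one $c<M$ has $v_k^\top p_c$ and $v_k^\top z_c$ of opposite signs. These $K$ indices are distinct and exceed $1$.*
2. *For all $j$, $\|w_j^0\|=\tilde O(\alpha)$, and $|w_j^{0\top}x|\ge\zeta(\alpha+\|y_j^0\|)$ whenever $x$ is some $(p_c,\tau_c)$ or $(z_c,\tau_c)$.*
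3. *For $c<M$, the set $J_c$ consists of $n_c\in[B/2,2B]$ pairs of twins. If $j\in J_c$, $c'\ne c$ and $(c,c')\ne(1,M)$, then $|w_j^{0\top}(p_{c'},\tau_{c'})|\ge m^{1/4}$.*
4. *All but $\tilde O(1)$ neurons satisfy $\chi_{jc}=\mathbf 1[u_j^{0\top}\tau_c>0]$ for all $c$.*
5. *For every intersection of two half-spaces, the number of $j\in[m]$ with $w_j^0$ in it is within $\tilde O(\sqrt m)$ of its expectation.*
6. *The matrix $H_{cc'}=\sum_j\chi_{jc}\chi_{jc'}$ satisfies $H\succeq\frac{m}{16M}I$.*

We work on this event, and call the $K$ clusters from part 1 *kinked*. Every initial preactivation at an anchor or probe has absolute value at least $\zeta\alpha$, and the same sign as at $p_c$ or $z_c$ respectively. No neuron is local to two clusters.

## 4 First phase: absorption of the linear pieces

Let $W(t)$ be the continuous path from $W^{(0)}$ with derivative $-\nabla L(W^{(i)})$ for $i\eta/Z<t<(i+1)\eta/Z$. Then
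$$\dot w_j=a_j\sum_c\sum_z\mu_z\,\sigma'_{jz}\,(z,\tau_c),$$
where the weighted residual $\mu_z=\omega_z(f(z)-h(z,\tau_c))$ and the ReLU derivative $\sigma'_{jz}$ are evaluated at the current iterate.

On cluster $c$ we split both networks into an affine part and a remainder. Let $\Lambda_c^*$ be the linear piece of $f$ at $p_c$, and let
$$\Lambda_c(z)=\sum_ja_j\chi_{jc}\,w_j^\top(z,\tau_c).$$
For $j\in J_c$, put $o_j=1-2\chi_{jc}$ and $\theta_j(z)=o_j\,w_j^\top(z,\tau_c)$. Initially $\theta_j$ is negative on the anchors and positive on the probes. The remainders differ by
$$F_c(z)=s_k\,\sigma(v^\top z)-\sum_{j\in J_c}a_j\,\sigma(\theta_j(z)).$$
Here $v=\pm v_k$ is the teacher neuron of the cluster, oriented so that $v^\top p_c<0$, and $v=0$ if the cluster is not kinked.

The motion splits in the same way. With $\psi_{jz}=|\sigma'_{jz}-\chi_{jc}|$, define
$$\Gamma_c=\int_0^t\sum_z\mu_z(z,\tau_c),\qquad \gamma_j=a_j\sum_c\chi_{jc}\Gamma_c,\qquad \vartheta_j=a_j\int_0^t\sum_z\mu_z\psi_{jz}\,(z,S)\quad(j\in J_c).$$
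We call $\gamma_j$ the *drift* of neuron $j$, and the affine function $\vartheta_j$ its *own motion*. The *size* of a vector $(y,u)\in\mathbb R^d\times\mathbb R^2$ is $\|y\|+R\|u\|$.

An interval $[0,t^*]\subseteq[0,T]$ is *regular* if throughout it:

- **(R1)** every drift has size at most $m^{-3/4}$;
- **(R2)** $\|\vartheta_j\|\le1$ in kinked clusters, and $\|\vartheta_j\|\le m^{-3/4}$ in the others;
- **(R3)** every local neuron has $\theta_j\le2m^{-4}$ on the anchors of its cluster.

**Proposition 2.** *On a regular interval:*

1. *$W(t)$ is within $m^{-6}$ of the current iterate;*
2. *$w_j=w_j^0+\gamma_j$ if $j$ is not local, and $\theta_j=\theta_j^0+\vartheta_j+o_j\gamma_j^\top(\cdot,\tau_c)$ if $j\in J_c$;*
3. *$\mu_z/\omega_z=(\Lambda_c^*-\Lambda_c)(z)+F_c(z)+O(m^{-4})$;*
4. *$\psi_{jz}=\mathbf 1[\theta_j(z)>0]$ whenever $j\in J_c$ and $|\theta_j(z)|>m^{-4}$.*

The next lemma shows that, after a very short time, the residuals on each cluster are almost orthogonal to all affine functions. Let $G_c=\sum_z\mu_z\hat z$.

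**Lemma 3.** *There is a time $t_0=\tilde O(m^{-3})$ such that, on any regular interval:*

1. *all $\Gamma_c$, and hence all drifts, have size $\tilde O(1/m)$;*
2. *$\|\vartheta_j\|=\tilde O(1/m)$ for $t\le t_0$, and for all $t$ if the cluster is not kinked;*
3. *for $t\ge t_0$ we have $\|\Lambda_c-\Lambda_c^*\|=\tilde O(m^{-2})$, $\|G_c\|=\tilde O(1/m)$ and $\mu_z=\tilde O(1)$.*

## 5 Second phase: expulsion or bundling

In a kinked cluster, the residuals at the probes begin with the sign of the teacher neuron. They push the local neurons of the opposite sign out of the cluster.

The remaining local neurons are pushed towards the anchors, where $q_c$ acts as a wall. They grow while their activation boundaries rest against it, then leave it together and converge.

**Lemma 4.** *Let cluster $c$ be kinked, and let $J^\pm=\{j\in J_c: a_j=\pm s_k\}$. On any regular interval, for $t\ge t_0$:*

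1. *every $j\in J_c$ has $\theta_j\le m^{-4}$ on the anchors;*
2. *$\|\theta_j\|=\tilde O(\alpha)$ for all $j\in J^-$;*
3. *$\|\theta_j-\theta_{j'}\|=\tilde O(\alpha)$ and $\|\theta_j\|\le\frac12$ for all $j,j'\in J^+$;*
4. *the slope of $\sum_{j\in J^+}\theta_j$ is within $2\exp(-n_ct)+\tilde O(\alpha)$ of $v$.*

## 6 Recovery of the teacher

Lemmas 3 and 4 make all the regularity conditions strict, so these hold up to time $T$. With the tag set to zero, the bundles supply the even part of the teacher, and clusters $1$ and $M$ determine its odd part. This gives our main result.

**Theorem 5.** *Under Assumptions 1 and 2, with probability at least $1-\delta$ over the plane and the initialisation, the network obtained after $\lfloor TZ/\eta\rfloor\le m^{15}$ steps satisfies*
$$|h_W(z,0)-f(z)|\le\varepsilon\|z\|\qquad\text{for all }z\in\mathbb R^d .$$

The distribution, the width, the step size and the number of steps depend on the teacher only through $d$, $K$ and $\Delta$.

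**Corollary 6.** *The same conclusion holds with probability at least $1-2\delta$ for gradient descent on the empirical square loss of $m^{O(1)}$ independent examples from $\mathcal D$, with label noise of conditional mean zero and variance at most $1$.*

There is no conflict with results on lazy training, which require the width to be large in terms of the dataset. Here the angles within a cluster are $\tilde O(1/m)$.

## 7 Conclusion

We showed that a teacher-independent choice of inputs lets gradient descent learn non-degenerate one-hidden layer ReLU networks in polynomial time.

Our proof uses the two extra inputs, the symmetric initialisation, the fixed output layer and the separation $\Delta$. Whether any of these can be dropped is open. We also leave open the question of Medvedev et al. (2026) for deeper teachers. Its teacher-independent form cannot hold at all depths under standard cryptographic assumptions, since networks of some constant depth are hard to learn even with queries (Chen et al., 2022).

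## A Related work

**Learning from queries.** Recovering neurons from the jumps of the gradient along a random line is the basis of the extraction algorithms of Milli et al. (2019), Chen et al. (2021), and Daniely and Granot (2023). The second of these needs no separation. Our clusters contain the same information, and what we prove is that gradient descent extracts it.

**Choosing the training data.** Biased inputs help with parities (Cornacchia and Mossel, 2023) and with functions of few variables (Cornacchia et al., 2025). Tsilivis et al. (2026) extended positive distribution shift to training inputs from an enlarged space, as ours are. Machine teaching (Zhu et al., 2018) and dataset distillation (Kinoshita et al., 2026) use information about the teacher to construct the data. Abbe and Sandon (2020) emulated arbitrary algorithms by gradient descent on specially built networks.

**Bundles of neurons.** Maennel et al. (2018) described how small neurons align and slide along activation boundaries. In Appendix D we use a technique of Chistikov et al. (2023), who treated a single teacher neuron: proving jointly that a bundle stays together and that its sum stays in a region with repelling faces.

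## B Proof for the assumptions

**Proof of Proposition 1.**

*Part 1.* If $e$ is a uniformly random unit vector in a space of dimension at most $d$, and $y$ is a fixed unit vector in it, then $|e^\top y|\le B^{-2}$ with probability at most $\sqrt dB^{-2}$.

Let $(e,e')$ be the random pair. For orthonormal $y,y'$, the determinant of their projections to the plane is
$$e'^\top\bigl((e^\top y)y'-(e^\top y')y\bigr).$$
The vector in brackets is orthogonal to $e$ and has length at least $|e^\top y|$. Hence the determinant has absolute value at least $B^{-4}$, except with probability $2\sqrt dB^{-2}$.

Apply this to the span of each pair $v_k,v_l$. The lines in which the hyperplanes $v_0^\perp,\dots,v_K^\perp$ meet the plane then have pairwise angles at least $\Delta B^{-4}>2\pi/M$.

The angle of each line is uniform, so it is at least $\pi/(BM)$ from the grid except with probability $2/B$. The projection of $v_k$ has length at least $\Delta B^{-2}$ except with probability $\sqrt dB^{-2}$. Together these give $|v_k^\top p_c|\ge\zeta$.

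Each line crosses exactly one of the $M$ arcs between consecutive members of $p_1,\dots,p_M,-p_1$. The line of $v_0$ crosses the last arc, so by the separation no other line crosses the last or the first. The total failure probability is below $\delta/4$.

*Part 2.* The norm bound is a Gaussian tail bound, with failure probability at most $1/m$. Given $y_j^0$, the preactivation at $x$ is Gaussian with standard deviation $\alpha R$. So each inequality fails with probability at most $\zeta(1+\sqrt d)/R$. There are at most $2Mm$ of them and $R\ge m/(MB)$, so their total is at most $2(1+\sqrt d)B^{-2}$.

*Part 3.* A pair of twins is local to $c$ with probability $\pi^{-1}\arctan(\ell/\sqrt{1+S})$. Thus $n_c$ is binomial with mean in $[0.9B,B]$, and Chernoff bounds fail with total probability at most $2M\exp(-B/12)$.

The component of $u_j^0$ orthogonal to $\tau_c$ is independent of the other coordinates, which determine whether $j\in J_c$. It contributes to the preactivation at $(p_{c'},\tau_{c'})$ a Gaussian of standard deviation at least $\alpha R\sin(\pi/(M-1))=\sqrt m/\tilde O(1)$. So the expected number of violations is $\tilde O(m^{-1/4})$.

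*Part 4.* The angle between $(p_c,\tau_c)$ and $(0,\tau_c)$ is at most $1/R$. The expected number of exceptions is therefore at most $2mM/R=\tilde O(1)$. Apply Markov's inequality at level $1/B$.

*Part 5.* For a class of sets of VC dimension $V$ and $m$ independent points, all counts are within $O(\sqrt{mV\ln m})$ of their expectations with probability at least $1-1/m$ (Vapnik and Chervonenkis, 1971). Here $V=O(d)$.

*Part 6.* The set $\{c:u_j^{0\top}\tau_c>0\}$ equals each of $\{1\}$ and $\{c_0,\dots,M\}$, $c_0\ge2$, with probability $1/(2M-2)$. By parts 4 and 5, each of these is the support of $(\chi_{jc})_c$ for at least $m/(4M)$ neurons. Hence, for $b\in\mathbb R^M$,
$$b^\top Hb\ge\frac m{4M}\Bigl(b_1^2+\sum_{c_0\ge2}\Bigl(\sum_{c\ge c_0}b_c\Bigr)^2\Bigr)\ge\frac m{16M}\|b\|^2 .$$

The failure probabilities sum to less than $\delta$. ∎

## C Proofs for the first phase

**Proof of Proposition 2.** Consider the longest initial subinterval on which all $\|w_j\|\le2$, and every neuron's preactivations on the clusters to which it is not local keep their signs and have absolute value at least $\zeta\alpha/2$.

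We have $1\le Z\le m^3$ and $T\le1$, and the points $(z,\tau_c)$ have length at most $m$. Near this part of the path, $\|\nabla L\|=\tilde O(m^{11/2})$. By induction on the steps, the distance between the path and the current iterate is at most $\eta\,\tilde O(m^{11/2})+TZm^{-12}\le m^{-6}$.

Their preactivations and outputs therefore differ by at most $m^{-4}$, which gives part 4. It also gives $\sigma'_{jz}=\chi_{jc}$ for $j\notin J_c$. For $j\in J_c$ we have
$$\sigma'_{jz}=\chi_{jc}+o_j\psi_{jz},\qquad \sigma\bigl(w_j^\top(z,\tau_c)\bigr)=\chi_{jc}\,w_j^\top(z,\tau_c)+\sigma(\theta_j(z)).$$
Parts 2 and 3 follow.

An own motion $(y,b)$ moves $w_j$ by $o_j(y,b\tau_c/S)$, a vector of size at most $2\|(y,b)\|$. A displacement changes each training preactivation by at most twice its size.

By (R1) and (R2), neurons local to kinked clusters change their preactivations by $O(1)$, against margins of order $m^{1/4}$ on the other clusters. All other neurons change theirs by $O(m^{-3/4})$, against margins of $\zeta\alpha$. So the inequalities defining the subinterval stay strict, and it is the whole interval. ∎

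Slopes and offsets evolve at very different speeds. The next lemma does not depend on their ratio.

**Lemma 7.** *Let $A,Q$ be positive definite $n\times n$ matrices, $\lambda=\lambda_{\min}(A)\lambda_{\min}(Q)$, and $\beta=\sqrt{n\operatorname{cond}(Q)}$. Suppose that on a bounded interval $\dot x=-QA(x+g)$ or $\dot x=-AQ(x+g)$, where $\|g\|\le b+\|x\|/(4\beta)$ and $b>0$. Then*
$$\|x(t)\|\le2\beta\bigl(\|x(0)\|\exp(-\lambda t/2)+b\bigr).$$

**Proof.** Multiply $x$ and $g$ by $Q^{-1/2}$ in the first case and by $Q^{1/2}$ in the second. In an orthonormal eigenbasis of $Q^{1/2}AQ^{1/2}$, the resulting coordinates satisfy $\dot x_i=-\lambda_i(x_i+g_i)$ with $\lambda_i\ge\lambda$.

Let $\phi(t)=\|x(0)\|\exp(-\lambda t/2)+b$ and $\Phi=\sup\|x\|/\phi$. Since
$$\int_0^t\lambda_i\exp(-\lambda_i(t-s))\,\phi(s)\,ds\le2\phi(t),$$
variation of constants gives $\|x(t)\|\le\beta\phi(t)+\frac12\Phi\,\phi(t)$. Hence $\Phi\le2\beta$. ∎

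**Proof of Lemma 3.** We stack vectors over all clusters. Twins cancel initially, so $\Lambda(0)=0$, and
$$\Lambda=\mathcal H\int_0^tG+U. \tag{1}$$
Here $\mathcal H$ acts on the slopes by $H\otimes I_d$, and on the offsets by the matrix $(H_{cc'}\tau_c^\top\tau_{c'})$. By Proposition 1 and the Schur product theorem, these blocks are at least $m/(16M)$ and $Sm/(16M)$ times the identity.

The term $U$ collects the own motions of the $\tilde O(1)$ local neurons, so $\|U\|=\tilde O(1)$. If $\mu^*=\max|\mu_z|$ over all clusters, then $\dot U$ has slopes $\tilde O(\mu^*)$ and offsets $\tilde O(S\mu^*)$. Hence $\|\mathcal H^{-1}\dot U\|=\tilde O(\mu^*/m)$.

Let $Q$ be block diagonal with blocks $\sum_z(\omega_z/S)\hat z\hat z^\top$. The anchors form a simplex with orthogonal edges of length at least $\rho$, so $\|Q\|$ and $\|Q^{-1}\|$ are $\tilde O(1)$. Define
$$V_c=\sum_{\text{probes }z}\omega_zF_c(z)\hat z,\qquad \bar G=SQ(\Lambda^*-\Lambda)+V .$$
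By (R3), $F_c=\tilde O(m^{-4})$ on the anchors. Since $S\le m^2$, Proposition 2 gives $G=\bar G+\tilde O(m^{-2})$.

By (R1) and (R2), $\|V\|=\tilde O(1)$. Consequently
$$\|\Lambda^*-\Lambda\|=\tilde O\bigl((1+\|\bar G\|)/S\bigr),\qquad \mu^*=\tilde O(1+\|\bar G\|). \tag{2}$$
Also $\|\dot V\|=\tilde O(S\mu^*)$. Differentiating $\bar G$ and using (1),
$$\dot{\bar G}=-Q\,(S\mathcal H)\,(\bar G+g),\qquad g=(G-\bar G)+\mathcal H^{-1}\dot U-\mathcal H^{-1}Q^{-1}\dot V/S .$$
The preceding bounds give $\|g\|=\tilde O((1+\|\bar G\|)/m)$.

Lemma 7 therefore applies, with $\lambda=m^3/\tilde O(1)$ and $\|\bar G(0)\|=\tilde O(S)$. It yields
$$\|\bar G\|=\tilde O\bigl(S\exp(-\lambda t/2)+1/m\bigr).$$
With $t_0=6\ln m/\lambda$, part 3 follows from (2). Moreover $\|\Lambda\|=\tilde O(1)$ at all times, so solving (1) for $\int G$ gives part 1.

The weighted residuals at the probes are $\tilde O(1)$ at all times. As long as a local neuron has $\psi_{jz}=0$ on the anchors, its own motion thus has speed $\tilde O(S)$. Up to time $t_0$ this amounts to $\tilde O(1/m)$, which is far below the margin $\zeta\alpha$. This proves part 2 for $t\le t_0$.

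Finally, suppose cluster $c$ is not kinked. By (R1) and (R2), its local neurons keep their initial signs on all its points, so $\vartheta_j=a_j\vartheta$ for a common $\vartheta$. Since twins cancel initially, for $t\ge t_0$ we have $\mu_z/\omega_z=-2n_c\vartheta(z)+\tilde O(1/m)$ on the probes. Thus
$$\dot\vartheta=-2n_c\operatorname{diag}(I_d,S)\,Q'\bigl(\vartheta+\tilde O(1/m)\bigr),\qquad Q'=\sum_{\text{probes }z}\omega_z\hat z\hat z^\top .$$
As $\operatorname{cond}(Q')=\tilde O(1)$, Lemma 7 started at $t_0$ gives $\|\vartheta\|=\tilde O(1/m)$. ∎

## D Proof for the second phase

**Proof of Lemma 4.** Negating $f$ and all $a_j$ if necessary, assume $s_k=1$. We drop the index $c$, so $|J^\pm|=n$. Note that $\exp(-nt)\ge B^{-4}$ for $t\le T$. Also $v^\top z\le-7\zeta/8$ on the anchors, and $v^\top z\ge7\zeta/8$ on the probes.

Let $z^+=z_c+\kappa e$ be the last probe, and put $\varrho=\kappa\zeta\alpha$.

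*Steep slopes.* Let $\mathcal C$ be the convex cone $\{y:\kappa\,e^\top y\ge2\rho\|y\|\}$. Call a slope *steep* if it is within $\tilde O(1/m)$ of some $y\in\mathcal C$ with $e^\top y\ge\zeta\alpha$. An affine function with a steep slope is larger by at least $0.4\varrho$:

- at $q$ than at any other anchor;
- at every probe than at $q$;
- at $z^+$ than at any other point of the cluster.

Indeed, in each comparison the two points differ by at least $\kappa$ along $e$ and by at most $\rho$ orthogonally to it.

By part 2 of Proposition 1, the initial slope of each $\theta_j$ lies in $\mathcal C$ and has $e$-component at least $\zeta\alpha$.

*The region.* Define
$$E(z)=v^\top z-\sum_{j\in J^+}\theta_j(z),\qquad r=E(z_c),\qquad \bar\mu=\sum_{\text{probes}}\mu_z,$$
$$P=\sum_{\text{probes}}\mu_z(z-q),\qquad X=\int_{t_0}^tP,\qquad D=v-nX,\qquad Y=e^\top D .$$
Consider the following conditions:

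- **(a)** $Y\ge\frac\zeta4\exp(-nt)$;
- **(b)** $r\ge-m^{-1/4}$;
- **(c)** for $j\in J^-$: $\|\theta_j\|\le m^{-1/4}$, and $\theta_j\le-\varrho/4$ on the anchors;
- **(d)** for $j\in J^+$: $\theta_j\ge\varrho/4$ on the probes, and $\theta_j\le-\varrho/4$ on the anchors other than $q$.

They hold strictly at $t_0$, by Lemma 3 and because $e^\top v\ge2\zeta/\ell$. We assume them on an interval starting at $t_0$ and show that they remain strict. By continuity they then hold up to the end of the regular interval.

*Step 1: equations of motion.* Write $\psi_j=\psi_{jq}$. By (d), for $j\in J^+$,
$$\dot\vartheta_j=(P,0)+(\bar\mu+\psi_j\mu_q)\,(q,S). \tag{3}$$
The offset of $\vartheta_j$ is bounded by (R2), so the second term contributes only $O(1/S)$ to its slope. Hence
$$\text{slope of }\theta_j=\text{slope of }\theta_j^0+X+\tilde O(1/m). \tag{4}$$
In particular, $E$ has slope $D+\tilde O(\alpha)$.

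By part 3 of Lemma 3, drifts change preactivations at rate $\tilde O(S/m)$. So at $z_c$ and at every point $z$ of the cluster,
$$\dot\theta_j(z)=S\bigl(\bar\mu+\psi_j\mu_q+\tilde O(1/m)\bigr). \tag{5}$$

By (c) and (d), $\mu_z=\omega_z(E(z)+\tilde O(m^{-1/4}))$ on the probes. The probe weights are symmetric about $z_c$ and satisfy $\sum\omega_z(z-z_c)(z-z_c)^\top=I$. Writing $\Omega$ for their total,
$$\bar\mu=\Omega r+\tilde O(m^{-1/4}),\qquad -\dot D/n=P=D+(\ell-\kappa)\Omega r\,e+\tilde O(m^{-1/4}). \tag{6}$$

Pairing $G_c$ with the affine function $e^\top(z-p)$, which vanishes on all anchors except $q$, gives
$$\kappa(\mu_q+\bar\mu)=-e^\top P+\tilde O(1/m). \tag{7}$$

*Step 2: signs of the forces.* By (a), (b) and (6), $e^\top P\ge\frac\zeta8\exp(-nt)$. By (6), the components of $D$ and $P$ orthogonal to $e$ have length at most $\exp(-nt)+\tilde O(m^{-1/4})\le2\exp(-nt)$.

Since $\rho=\kappa\zeta/40$, it follows that $P\in\mathcal C$. Hence $X\in\mathcal C$, and by (4) all $\theta_j$ with $j\in J^+$ have steep slopes.

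From (6), (7), (a) and (b) we also obtain
$$\mu_q+\bar\mu\le-\tfrac12B^{-4},\qquad \mu_q<0,\qquad \mu_{z^+}=\omega_{z^+}\bigl(r+\kappa Y+\tilde O(m^{-1/4})\bigr)>0. \tag{8}$$

*Step 3: expulsion.* For $t\le1/m$ we have $\|X\|=\tilde O(1/m)$. By (4) and (R3), the neurons in $J^+$ are then at most $\tilde O(\alpha)$ on the probes. So every probe has $\mu_z\ge\zeta/4$ during this period.

Let $j\in J^-$. As long as $\mu_z>0$ at every point with $\psi_{jz}>0$, the following hold.

- Its own motion decreases $\theta_j$ at every point of the cluster.
- Its own motion changes the slope by at most $2/S$ times the change in the offset, so the slope stays steep.
- The decrease has rate at least $S\zeta/8$ while $\theta_j(z^+)>m^{-4}$, and it stops when $\theta_j(z^+)<-m^{-4}$.

The proviso holds up to time $1/m$. Since $\theta_j(z^+)$ starts at $\tilde O(\alpha)$, it has fallen to at most $\tilde O(1/m)$ by then. Steepness then makes $\theta_j\le-\varrho/3$ at every point other than $z^+$.

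As $\mu_{z^+}>0$ by (8), the proviso and these bounds persist. Hence $\|\theta_j\|=\tilde O(\alpha)$, and $\theta_j\le-\zeta\alpha/2$ on the anchors. This proves part 2 and makes (c) strict. From now on, the errors in (6) improve to $\tilde O(\alpha)$.

*Step 4: the wall.* Let $j\in J^+$. If $\theta_j(q)>m^{-4}$, then $\psi_j=1$, and (5) and (8) give $\dot\theta_j(q)<0$. So $\theta_j(q)\le m^{-4}$ throughout. By steepness, $\theta_j\le-\varrho/3$ on the other anchors. This proves part 1.

*Step 5: the bundle does not separate.* For $j\in J^+$ let $A_j=(\theta_j^0+\vartheta_j)(q)$. By (3),
$$\dot A_j-\dot A_{j'}=(\psi_j-\psi_{j'})\,\mu_q\,(S+\|q\|^2).$$
If $A_j-A_{j'}>\alpha$, then $\theta_j(q)-\theta_{j'}(q)>2m^{-4}$. In that case $\psi_j\ge\psi_{j'}$, and the derivative is non-positive by (8).

Thus $|A_j-A_{j'}|=\tilde O(\alpha)$. Together with (4), this gives $\|\theta_j-\theta_{j'}\|=\tilde O(\alpha)$, and on the cluster
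$$n\,\theta_j(z)=v^\top z-r-D^\top(z-z_c)+\tilde O(\alpha). \tag{9}$$

*Step 6: convergence.* By (5) and (6),
$$\dot r=-S\Bigl(n\Omega r+\mu_q\sum_{j\in J^+}\psi_j+\tilde O(\alpha)\Bigr). \tag{10}$$
Since $\mu_q<0$ and $r$ starts positive, $r\ge-\tilde O(\alpha)$. So (b) is strict.

Now (6) gives $\dot Y\le-nY+\tilde O(\alpha)$, and hence $0\le Y\le\exp(-nt)+\tilde O(\alpha)$. The component of $D$ orthogonal to $e$ obeys the same upper bound. Therefore $\|D\|\le\sqrt2\exp(-nt)+\tilde O(\alpha)$, which proves part 4.

*Step 7: no overshoot.* Suppose $Y(t)<\zeta/2$, and let $t'$ be the last earlier time at which $Y=\zeta/2$. On $[t',t]$, equation (9) gives
$$n\,\theta_j(q)=v^\top q-r+(\ell-\kappa)Y+\tilde O(\alpha)\le-\zeta/4 .$$
So the bundle is off the wall, and all $\psi_j$ vanish.

By (10), $\int_{t'}^t|r|=\tilde O(\alpha)$. Then (6) gives $Y(t)\ge\frac\zeta2\exp(-nt)-\tilde O(\alpha)$, so (a) is strict.

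*Step 8: the probes stay active.* Let $j\in J^+$ and let $z$ be a probe. At each time, one of three cases applies.

- If $r\le\zeta/2$, then (9) gives $n\theta_j(z)\ge7\zeta/8-\zeta/2-2\kappa-\tilde O(\alpha)$, so $\theta_j(z)\ge\varrho/3$.
- If $\theta_j(q)\ge-m^{-4}$, then $\theta_j(z)\ge\varrho/3$ by steepness.
- Otherwise $\psi_j=0$ and $r>\zeta/2$, so $\theta_j(z)$ is increasing by (5) and (6).

Hence $\theta_j(z)\ge\varrho/3$ throughout. With Step 4, this makes (d) strict.

Finally, for $j\in J^+$ the slope of $\theta_j$ has length at most $4/n$, and $\theta_j$ vanishes somewhere between $p$ and $z_c$. So $\|\theta_j\|\le12/n\le\frac12$, which completes part 3. ∎

## E Proofs for the recovery

**Proof of Theorem 5.** Conditions (R1)–(R3) hold at time $0$ and are closed. On any regular interval they hold strictly, by Lemmas 3 and 4. Hence $[0,T]$ is regular.

By Proposition 2 it suffices to bound the error of $W(T)$. Let $\|z\|=1$, and write
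$$2h_W(z,0)=\sum_ja_jy_j^\top z+\sum_ja_j|y_j^\top z|,$$
$$2f(z)=\Bigl(2v_{\rm lin}+\sum_ks_kv_k\Bigr)^\top z+\sum_ks_k|v_k^\top z| .$$

*The odd part.* Each $v_k$ with $k\in[K]$ is active at exactly one of $p_1$ and $p_M$. So $2v_{\rm lin}+\sum_ks_kv_k$ is the slope of $\Lambda_1^*+\Lambda_M^*$. By Lemma 3, it is within $\tilde O(m^{-2})$ of $\sum_ja_j(\chi_{j1}+\chi_{jM})y_j$.

Since $\tau_M=-\tau_1$, part 4 of Proposition 1 gives $\chi_{j1}+\chi_{jM}=1$ for all but $\tilde O(1)$ neurons. By part 3, no exception is local to a kinked cluster, so each exception has $\|y_j\|=\tilde O(\alpha)$. The odd parts therefore differ by $\tilde O(\alpha)$.

*The even part: bundles.* We have $\exp(-n_cT)\le1/B$. By parts 3 and 4 of Lemma 4, the bundle $J^+$ of teacher neuron $k$ contributes $s_k|v_k^\top z|$, up to an error of $2/B+\tilde O(\alpha)$.

The remaining local neurons, and the remaining exceptions in part 4 of Proposition 1, contribute $\tilde O(\alpha)$ in total.

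*The even part: other neurons.* Every other pair of twins has weights $y_j^0\pm b_j$, where
$$b_j=\sum_c\mathbf 1[u_j^{0\top}\tau_c>0]\,\Gamma_c'$$
and $\Gamma_c'$ consists of the first $d$ coordinates of $\Gamma_c$. By Lemma 3, $\|\Gamma_c'\|=\tilde O(1/m)$.

The pair contributes exactly $2\operatorname{sign}(y_j^{0\top}z)\,b_j^\top z$ unless $|y_j^{0\top}z|\le\|b_j\|$. That condition places $w_j^0$ in a slab of probability $\tilde O(m^{-1/2})$. By part 5 of Proposition 1, it holds for $\tilde O(\sqrt m)$ pairs, each causing an error of $\tilde O(1/m)$.

As $y_j^0$ and $u_j^0$ are independent, the same part gives
$$\sum_{j\in[m]}\mathbf 1[u_j^{0\top}\tau_c>0]\operatorname{sign}(y_j^{0\top}z)=\tilde O(\sqrt m)$$
for every $c$, uniformly in $z$. Omitting the $\tilde O(1)$ pairs already counted does not affect this bound. So these neurons contribute $\tilde O(\alpha)$ in total.

Altogether, $|h_W(z,0)-f(z)|\le K/B+\tilde O(\alpha)\le\varepsilon$. Homogeneity extends the bound to all $z$. ∎

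**Proof of Corollary 6.** The empirical gradient is $\sum_x(\hat\pi_xh_W(x)-\hat y_x)\nabla h_W(x)$. Here $x$ ranges over the $\tilde O(1)$ support points of $\mathcal D$, $\hat\pi_x$ is the empirical frequency of $x$, and $\hat y_x$ is the sum of its labels divided by the sample size. Replacing $\hat\pi_x$ and $\hat y_x$ by their expectations gives $\nabla L_{\mathcal D}$.

The noiseless labels are $\tilde O(1)$. For $\|W\|\le m$, both $h_W(x)$ and $\nabla h_W(x)$ are bounded by $m^{O(1)}$. By Chebyshev's inequality, $m^{O(1)}$ examples therefore bring the two gradients within $m^{-12}$ of each other for all such $W$ simultaneously, with probability at least $1-\delta$. Theorem 5 applies with their difference as $\xi^{(i)}$. ∎
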